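# A Short Proof of the Lower Bound for High Frequency Moment Estimation with Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Li and Woodruff: a one-pass turnstile algorithm that $(1+\epsilon)$-approximates $F_p=\sum_{i=1}^n|x_i|^p$ for $x\in\{-M,\ldots,M\}^n$, with probability at least $19/20$, needs $\Omega(n^{1-2/p}\epsilon^{-2}\log M)$ bits of space. Here $p>2$ and $\alpha>1$ are arbitrary constants, $n$ is sufficiently large, $n^{-1/p}\le\epsilon\le1/3$ and $M=\Omega(n^{\alpha/p})$. The proof is a single two-player reduction from augmented indexing, analyzed by a telescoping sum. Its only information-theoretic step is the standard entropy bound for augmented indexing, which we prove as well. It needs no Hellinger distance, no rectangle property, and no lower bound for set disjointness or gap $\ell_\infty$.

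## 1 Introduction

A turnstile stream describes a vector $x\in\mathbb Z^n$, initially zero, by a list of updates $x_i\leftarrow x_i+\delta$ with $\delta\in\mathbb Z$. The stream is *legal* if $x$ never leaves $\{-M,\ldots,M\}^n$. An algorithm reads a legal stream once and must then estimate $F_p=\|x\|_p^p$ within a factor of $1\pm\epsilon$. The question of how much memory this takes goes back to Alon, Matias and Szegedy [AMS99].

For constant $p>2$, Li and Woodruff [LW13, Theorem 3] proved that $\Omega(n^{1-2/p}\epsilon^{-2}\log M)$ bits are necessary. Their theorem assumes $cn^{-1/p}\le\epsilon\le\epsilon_0(p)$ and $M=\Omega(n^{\alpha/p})$, for suitable constants $c>0$ and $\alpha>1$. The bound is matched by Ganguly's algorithm [Gan11] once $\epsilon$ is below a suitable inverse power of $\log n$. We reprove their theorem in full, with $c=1$, $\epsilon_0=1/3$ and any $\alpha>1$. Table 1 lists the closest lower bounds and the tools behind them.

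| Reference | Lower bound | Derived from |
|---|---|---|
| [BYJKS04, CKS03] | $\Omega(n^{1-2/p}\epsilon^{-2/p})$ | gap $\ell_\infty$; multiparty disjointness |
| [Gan12] | $\Omega(n^{1-2/p}\epsilon^{-2}/\log n)$ | multiparty disjointness |
| [LW13] | $\Omega(n^{1-2/p}\epsilon^{-2}\log M)$ | augmented three-player gap $\ell_\infty$ |
| [WW15] | $\Omega(n^{1-2/p}\epsilon^{-2}\log M)$ | simultaneous disjointness and [LNW14] |
| [KPW21] | $\Omega(n^{1-2/p})$ | multiparty "mostly" disjointness |
| [WZ21] | $\Omega(n^{1-2/p}\epsilon^{-2})$ | multiparty disjointness with a spike |
| **This paper** | $\Omega(n^{1-2/p}\epsilon^{-2}\log M)$ | augmented indexing |

*Table 1: One-pass bounds in bits, for constant $p>2$ and constant failure probability. Each holds in its own range of $\epsilon$ and $M$. The bounds of [WW15, KPW21] grow as the failure probability shrinks, and several earlier bounds without the factor $\log M$ hold for insertion-only streams. We do not reprove those refinements.*

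The proof in [LW13] extends the information complexity method of [BYJKS04] to three players. It applies one direct sum over coordinates and another over scales, passes from information to Hellinger distance, and derives an inverse triangle inequality from the rectangle property. It ends with a case analysis of the difference of two estimates. The other proof we know that reaches the factor $\log M$, by Weinstein and Woodruff [WW15], rests on the reduction of turnstile algorithms to linear sketches [LNW14]. Kamath, Price and Woodruff [KPW21] removed Hellinger distance from the $\Omega(n^{1-2/p})$ bound. Their argument uses the direct sum theorem and a decomposition of multiparty protocols, and it does not give the factor $\epsilon^{-2}\log M$.

**Our Approach:** Alice holds $nr$ random bits, where $r=\Theta(\log M)$, and Bob wants one of them. We ask Bob to be right only with probability $1/2+\Omega(1/k)$, where $k=\Theta(\epsilon n^{1/p})$. Even this requires a message of $\Omega(nr/k^2)$ bits, which is the bound we want.

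Alice adds to each bit a public random *mask* from $\{-k,\ldots,k-1\}$. She uses the sums as the base-2 digits of a vector, which she feeds to the algorithm. Bob subtracts the more significant bits, which he knows, and every mask except the mask $a$ on his target bit $b$. What the algorithm sees then depends on $a$ and $b$ only through $t=a+b$.

Bob now tests the sign of $t$. He adds a spike to the target coordinate in one run, subtracts it in another, and compares the two estimates. The test is guaranteed to work only when $|t|$ is close to $k$, but that suffices. Its acceptance probability rises by $4/5$ as $t$ goes from $-k$ to $k$, so it rises by $2/(5k)$ on an average step. Since $a$ is uniform, changing $b$ from $0$ to $1$ is exactly an average step.

Most ingredients are borrowed:

- Adding a spike of height about $n^{1/p}$ and querying more than once comes from [Gan12, LW13].
- Geometric scaling combined with augmented indexing is used in [KNW10, LW13].
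- Moving one coordinate through $\Theta(k)$ consecutive values, with its neighboring value known, is the idea behind the gap $\ell_\infty$ analysis of [BYJKS04].
- Predicting a bit from a random step of such a path is the hybrid argument [Yao82, GM84].
- Jayram, Kumar and Sivakumar [JKS08] similarly simplified the one-way gap Hamming bound by a public-coin reduction from indexing.

Our contribution is the masking reduction, which lets the hybrid argument replace the information complexity machinery, together with the symmetric comparison, which replaces the case analysis. Appendix A applies the same reduction to cascaded moments and is not needed for the main theorem.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\ldots,n\}$, and $e_i$ for the $i$-th unit vector. Logarithms have base 2. A number $W$ is an *$\epsilon$-estimate* of $F$ if $(1-\epsilon)F\le W\le(1+\epsilon)F$.

**Communication Model.** Alice sends one message to Bob, who produces the output. They share a random string that is independent of the input. An $s$-bit message, like an $s$-bit memory state, takes at most $2^s$ values. We do not charge a streaming algorithm for its random bits, and the players take them from their shared string.

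**Entropy.** We use the chain rule and subadditivity of Shannon entropy, and Fano's inequality for one bit [CT06]. The latter says that if a bit $b$ can be guessed from $Z$ with probability at least $1/2+\gamma$, where $\gamma\ge0$, then

$$H(b\mid Z)\le h(1/2+\gamma)\le1-2\gamma^2. \tag{1}$$

Here $h$ is the binary entropy function. The second inequality holds because $h(1/2)=1$, $h'(1/2)=0$ and $h''\le-4$.

## 3 Augmented Indexing Problem

We use the augmented indexing problem [MNSW98], with the bits arranged in $r$ levels.

**Definition 1** (AUG-IND$(n,r)$). Alice receives $B=(B^0,\ldots,B^{r-1})$, where the $B^j$ are independent and uniform in $\{0,1\}^n$. Bob receives $i\in[n]$, $\ell\in\{0,\ldots,r-1\}$ and $B^{>\ell}=(B^{\ell+1},\ldots,B^{r-1})$. A protocol has *advantage* $\gamma\ge0$ if, for every $i$ and $\ell$, Bob outputs $B^\ell_i$ with probability at least $1/2+\gamma$ over $B$ and the shared randomness.

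The following bound and its proof are standard; compare [Nay99, BYJKK04].

**Lemma 1.** *If an $s$-bit protocol for* AUG-IND$(n,r)$ *has advantage $\gamma$, then $s\ge2\gamma^2nr$.*

*Proof.* Let $S$ be the message and $R$ the shared randomness. By the chain rule, subadditivity and (1),

$$nr-s\le H(B\mid S,R)\le\sum_{\ell=0}^{r-1}\sum_{i=1}^nH(B^\ell_i\mid S,R,B^{>\ell})\le nr(1-2\gamma^2).\qquad\square$$

## 4 Frequency Moments

We first show that two estimates reveal the sign of a moderately large coordinate.

**Lemma 2.** *Let $p>2$, $0<\epsilon\le1/3$ and $K\ge2n^{1/p}$. Suppose that $v\in\mathbb R^n$ satisfies $3\epsilon K\le|v_i|\le2K$, and $|v_j|\le2$ for all $j\ne i$. If $W_\pm$ are $\epsilon$-estimates of $\|v\pm Ke_i\|_p^p$, then $W_+-W_-$ has the same sign as $v_i$.*

*Proof.* By symmetry we may assume $v_i>0$. Put $L=\sum_{j\ne i}|v_j|^p$, so that $L\le2^pn\le K^p$. Then

$$\|v-Ke_i\|_p^p\le L+K^p,\qquad\|v+Ke_i\|_p^p>L+(1+6\epsilon)K^p\ge(1+3\epsilon)(L+K^p).$$

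Since $(1-\epsilon)(1+3\epsilon)\ge1+\epsilon$, we get $W_+>W_-$. $\square$

**Theorem 1.** *Let $p>2$, $n^{-1/p}\le\epsilon\le1/3$ and $M\ge8n^{1/p}$. Suppose that a one-pass randomized algorithm $\mathcal A$ uses $s$ bits of space and, on each legal stream, outputs an $\epsilon$-estimate of $F_p$ with probability at least $19/20$. Then*

$$s\ge\frac{n^{1-2/p}}{1600\,\epsilon^2}\left\lfloor\log\frac{M}{4n^{1/p}}\right\rfloor.$$

*In particular, if $p>2$ and $\alpha>1$ are constants, $M=\Omega(n^{\alpha/p})$ and $n$ is sufficiently large, then $s=\Omega(n^{1-2/p}\epsilon^{-2}\log M)$.*

*Proof.* Set

$$K=\lceil2n^{1/p}\rceil,\qquad k=\lceil3\epsilon K\rceil+1,\qquad r=\left\lfloor\log\frac{M}{4n^{1/p}}\right\rfloor.$$

Then $k\le K+1$ and $2^r(K+1)\le M$. We turn $\mathcal A$ into an $s$-bit protocol for AUG-IND$(n,r)$ with advantage $1/(5k)$.

**The protocol.** The players share masks $A^0,\ldots,A^{r-1}$, independent and uniform in $\{-k,\ldots,k-1\}^n$, and independent of the coins of $\mathcal A$. To *feed* a vector means to give it to $\mathcal A$ as one update per nonzero coordinate, in coordinate order. Alice feeds

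$$x=\sum_{j=0}^{r-1}2^j(A^j+B^j)$$

and sends the memory state to Bob. Write $a=A^\ell_i$ and $b=B^\ell_i$. Bob knows the vector

$$y=\sum_{j=0}^{r-1}2^jA^j-2^\ell ae_i+\sum_{j>\ell}2^jB^j.$$

He makes two copies of the state. He feeds $-y+2^\ell Ke_i$ to the first and $-y-2^\ell Ke_i$ to the second. He outputs $1$ if the first copy returns a larger estimate than the second, and $0$ otherwise.

**The two streams.** Put $t=a+b$. The two streams end at the vectors $2^\ell(v\pm Ke_i)$, where

$$v=2^{-\ell}(x-y)=ae_i+\sum_{j\le\ell}2^{j-\ell}B^j.$$

The levels below $\ell$ contribute less than $1$ to each coordinate of $v$, so

$$v_i\in[t,t+1),\qquad v_j\in[0,2)\quad\text{for }j\ne i. \tag{2}$$

Each coordinate goes from $0$ to its value in $x$, and then to its final value. These have magnitude at most $2^rk$ and $2^{r-1}(K+k+1)$ respectively. Both bounds are at most $2^r(K+1)\le M$, so the streams are legal. They do not depend on the coins of $\mathcal A$. By a union bound, for every choice of masks and bits, both outputs are $\epsilon$-estimates with probability at least $9/10$.

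**The advantage.** Fix $i$ and $\ell$. The vector $x$ involves $a$ and $b$ only through $t$. The vector $y$ involves neither, because $a$ cancels. All other masks and bits, and the coins of $\mathcal A$, are independent of $(a,b)$. Hence there is a function $f$ on $\{-k,\ldots,k\}$ such that

$$\Pr\{\text{Bob outputs }1\mid a,b\}=f(a+b).$$

If $t=\pm k$, then by (2) the entry $v_i$ has the sign of $t$, and

$$3\epsilon K\le k-1\le|v_i|\le k+1\le2K.$$

Lemma 2, applied to the estimates divided by $2^{\ell p}$, gives $f(k)\ge9/10$ and $f(-k)\le1/10$. The $4k$ pairs $(a,b)$ are equally likely, so

$$\Pr\{\text{Bob outputs }b\}=\frac1{4k}\sum_{a=-k}^{k-1}\bigl(f(a+1)+1-f(a)\bigr)=\frac12+\frac{f(k)-f(-k)}{4k}\ge\frac12+\frac1{5k}.$$

Lemma 1 now gives $s\ge2nr/(25k^2)$. Since $K\le3n^{1/p}$ and $\epsilon n^{1/p}\ge1$, we have $k\le3\epsilon K+2\le11\epsilon n^{1/p}$, and the first claim follows. If $M=\Omega(n^{\alpha/p})$, then $M\ge8n^{1/p}$ for large $n$ and $r\ge(1-1/\alpha)\log M-O(1)$, which gives the second. $\square$

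The asymptotic bound also holds for any constant success probability above $1/2$, since the median of constantly many independent runs succeeds with probability $19/20$.

## A Application to Cascaded Moments

For an $n\times d$ matrix $X$ with rows $X_1,\ldots,X_n$, let $\ell_p(\ell_q)(X)=(\sum_i\|X_i\|_q^p)^{1/p}$. Building on [JW09], Li and Woodruff [LW13] sketch an $\Omega(n^{1-2/p}d^{1-2/q}\epsilon^{-2})$ bound for estimating this norm. The masking reduction proves that bound for turnstile streams, with an extra logarithmic factor when the entries may be large.

**Theorem 2.** *Let $p,q\ge2$, $D=n^{1/p}d^{1/q}$, $1/D\le\epsilon\le1/6$ and $M\ge12D$. A one-pass algorithm that outputs an $\epsilon$-estimate of $\ell_p(\ell_q)(X)$ with probability at least $19/20$ on each legal turnstile stream needs $\Omega(n^{1-2/p}d^{1-2/q}\epsilon^{-2}\log(M/D))$ bits of space.*

*Proof.* View matrices as vectors of length $nd$, and run the protocol of Theorem 1 with

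$$K=\lceil4D\rceil,\qquad k=\lceil6\epsilon K\rceil+1,\qquad r=\left\lfloor\log\frac M{6D}\right\rfloor.$$

Again $k\le K+1$ and $2^r(K+1)\le M$. The earlier analysis used only two facts about $F_p$, namely homogeneity and Lemma 2, so it remains to replace that lemma.

Suppose that $6\epsilon K\le v_i\le2K$, and $|v_j|\le2$ for all $j\ne i$. The case of negative $v_i$ is symmetric. Let $g(u)$ be the norm of $v$ with its $i$-th entry replaced by $u$. The function $g$ is even and convex. The all-ones matrix has norm $D$, so $g(0)\le2D\le K/2\le g(K)/2$. Therefore

$$g(v_i-K)\le g(K),\qquad g(v_i+K)\ge g(K)+\frac{v_i}K\bigl(g(K)-g(0)\bigr)\ge(1+3\epsilon)g(K).$$

Since $(1-\epsilon)(1+3\epsilon)>1+\epsilon$, every $\epsilon$-estimate of $g(v_i+K)$ exceeds every $\epsilon$-estimate of $g(v_i-K)$.

The protocol thus has advantage $1/(5k)$ for AUG-IND$(nd,r)$, and by Lemma 1 the algorithm needs at least $2ndr/(25k^2)$ bits. The theorem follows from $k\le32\epsilon D$ and $r=\Omega(\log(M/D))$. $\square$
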